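# A Short Proof of the Policy Iteration Theorem for Discounted Reinforcement Learning in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy iteration (PI) underlies much of reinforcement learning (RL). Lee and Sutton carried it over to discounted problems governed by an ordinary differential equation (ODE). Their main theorem gives admissibility, monotone improvement, convergence in some metric and, under two further conditions, locally uniform convergence. The known proof obtains the metric from Bessaga's converse of the contraction principle and then applies Banach's theorem. This work proves the whole theorem, under the same assumptions, from one short lemma and without any fixed point theorem. The metric is explicit: the distance from a value function to the optimal one is the improvement that PI has yet to make on it. Beyond calculus, only Dini's theorem is used. A scalar example shows that, under these assumptions, the metric cannot in general be chosen so as to imply pointwise convergence.

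**Keywords:** policy iteration, reinforcement learning, continuous time, discounting, advantage function, convergence, Hamilton-Jacobi-Bellman

## 1 Introduction

Many methods for sequential decision making alternate between evaluating a strategy and acting greedily on that evaluation. Their prototype is Howard's *policy iteration* (PI) [5]. In a finite Markov decision process, PI is easy to analyze: every step improves a non-optimal policy, and there are only finitely many policies.

In continuous time and space (CTS), by contrast, the improvement may go on forever. Lee and Sutton stated a convergence theorem for this setting [7, Theorem 1] and gave the proofs in a longer paper [8], which is the closest earlier work. To obtain convergence in a metric, they show that the optimal value function is the only fixed point of every power of the PI mapping. Bessaga's theorem [3] then supplies a complete metric in which the mapping is a contraction, and Banach's theorem gives convergence. Bessaga's theorem rests on the axiom of choice, as does its short proof by Jachymski [6], so this route gives no formula for the metric.

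In this work, we show that the strict improvement used in the finite case is already enough. We give each value function a bounded real score, which PI raises at every non-optimal step. The gain in score still to come is positive away from the optimum and tends to zero along the iteration, so it can serve as the distance to the optimum. This replaces the analysis of powers and the theorems of both Bessaga and Banach.

The other ingredients are not new. Turning a weight $\rho$ into a metric $\rho(v)+\rho(w)$ is a standard device, used in [6]. Our arguments for evaluation and improvement, and the appeal to Dini's theorem, condense those of [8]; see also [2, Proposition 3] for improvement in discrete time. Sections 2 and 3 state the problem and the theorem, and Section 4 contains the entire proof. Section 5, on which the proof does not depend, shows how little convergence "in some metric" can guarantee.

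## 2 RL Problem Formulation in CTS

The setting is that of [7]. The state space is $\mathcal X\doteq\mathbb R^n$, and the action space $\mathcal U\subseteq\mathbb R^m$ is an $m$-dimensional manifold, possibly with boundary. The dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$ and the reward $R:\mathcal X\times\mathcal U\to\mathbb R$ are continuous, $R$ is bounded above, and $\gamma\in(0,1)$. By time invariance, we start all trajectories at time $0$.

A *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$ for which
$$\dot X_\tau=f(X_\tau,U_\tau),\qquad U_\tau=\pi(X_\tau),\qquad X_0=x$$
has a unique solution on $[0,\infty)$ for every $x\in\mathcal X$. We write $\mathbb E^x_\pi[Z]$ for the deterministic value of $Z$ along this solution, and $R_\tau\doteq R(X_\tau,U_\tau)$. The *value function* (VF) of $\pi$ is
$$v_\pi(x)\doteq\lim_{s\to\infty}\mathbb E_\pi^x\Big[\int_0^s\gamma^\tau R_\tau\,d\tau\Big]\in[-\infty,M],\qquad M\doteq\frac{\sup R}{|\ln\gamma|},\tag{1}$$
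where the limit exists because $R$ is bounded above. A policy is *admissible* if its VF is finite everywhere. The admissible policies form the set $\Pi_a$, and their VFs the set $\mathcal V_a$. Inequalities between functions are pointwise. As in [7], every element of $\mathcal V_a$ is assumed to be $C^1$, and some $v_*\in\mathcal V_a$ is assumed to satisfy $v_\pi\le v_*$ for all policies $\pi$.

For $v:\mathcal X\to\mathbb R$, define the truncated return along a trajectory and, when $v$ is $C^1$, the *advantage* [1, 4]:
$$G_s(v)\doteq\int_0^s\gamma^\tau R_\tau\,d\tau+\gamma^sv(X_s),\qquad a_v(x,u)\doteq R(x,u)+\nabla v(x)f(x,u)+\ln\gamma\cdot v(x).$$
Then $G_0(v)=v(X_0)$. For $C^1$ functions $v$, the chain rule gives, under any policy,
$$\frac{d}{ds}G_s(v)=\gamma^s\,a_v(X_s,U_s).\tag{2}$$

## 3 Partially Model-Free Policy Iteration

Write $f(x,u)=f_d(x)+f_c(x,u)$, where only $f_c$ needs to be known. A policy $\pi'$ is *greedy* for $v$ if
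$$\pi'(x)\in\arg\max_{u\in\mathcal U}\big(R(x,u)+\nabla v(x)f_c(x,u)\big)=\arg\max_{u\in\mathcal U}a_v(x,u)\qquad\forall x\in\mathcal X.\tag{3}$$
The two sets agree because the two objectives differ by a term that does not involve $u$.

> **Algorithm 1** [7]. Fix $\Delta t>0$ and $\pi_0\in\Pi_a$. For $i=0,1,2,\dots$:
>
> *Policy evaluation:* find $v_i:\mathcal X\to\mathbb R$ with $v_i(x)=\mathbb E^x_{\pi_i}[G_{\Delta t}(v_i)]$ for all $x\in\mathcal X$.
>
> *Policy improvement:* find a policy $\pi_{i+1}$ that is greedy for $v_i$.

The *PI mapping* $T$ sends each $v\in\mathcal V_a$ to the VF of a policy greedy for $v$. If there are several such policies, $T$ is understood to follow the choices of the algorithm, so that $v_{i+1}=Tv_i$ as in [8]. We check in Section 4 that this is possible however the algorithm breaks ties.

**Assumption 1.** *Every $v\in\mathcal V_a$ has a greedy policy.*

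**Assumption 2.** *Whenever $\pi_i$ is admissible, $\gamma^{k\Delta t}\,\mathbb E^x_{\pi_i}[v_i(X_{k\Delta t})]\to0$ as $k\to\infty$, for every $x\in\mathcal X$.*

**Assumption 3.** *Exactly one $w\in\mathcal V_a$ solves the Hamilton-Jacobi-Bellman (HJB) equation $\max_{u\in\mathcal U}a_w(x,u)=0$ on $\mathcal X$.*

**Theorem 1** (Lee and Sutton [7]). *Under Assumptions 1–3, every run of Algorithm 1 has the following properties.*

- (P1) *For every $i\ge0$, $\pi_{i+1}\in\Pi_a$ and $v_i=v_{\pi_i}\in\mathcal V_a$.*
- (P2) *$v_{\pi_0}\le v_{\pi_1}\le v_{\pi_2}\le\cdots\le v_*$.*
- (P3) *There is a metric $d$ on $\mathcal V_a$ such that $d(v_i,v_*)\to0$.*
- (P4) *$v_i\to v_*$ pointwise, and uniformly on compact sets, provided that*
  - *(a) $\hat v_*\doteq\lim_i v_i$ lies in $\mathcal V_a$, and*
  - *(b) for each compact $\Omega\subset\mathcal X$, $T$ is continuous in the pseudometric $d_\Omega(v,w)\doteq\sup_{x\in\Omega}|v(x)-w(x)|$.*

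## 4 Proof of the Main Theorem

**Lemma 1** (Strict improvement). *If $\pi'$ is greedy for $v\in\mathcal V_a$, then $\pi'\in\Pi_a$ and $v\le v_{\pi'}\le v_*$. Moreover, $v_{\pi'}=v$ only if $v=v_*$.*

*Proof.* For any $\pi\in\Pi_a$, splitting the integral in (1) at time $s$ shows that $\mathbb E^x_\pi[G_s(v_\pi)]=v_\pi(x)$ for all $s\ge0$. So (2) at $s=0$ gives
$$a_{v_\pi}(x,\pi(x))=0\qquad\forall x\in\mathcal X.\tag{4}$$
Since $v=v_\pi$ for some $\pi\in\Pi_a$, (3) and (4) give $a_v(x,\pi'(x))\ge0$ everywhere. By (2), $G_s(v)$ is therefore nondecreasing under $\pi'$, and
$$v(x)\le\mathbb E^x_{\pi'}[G_s(v)]\le\mathbb E^x_{\pi'}\Big[\int_0^s\gamma^\tau R_\tau\,d\tau\Big]+\gamma^sM\ \xrightarrow[s\to\infty]{}\ v_{\pi'}(x).$$
Hence $v\le v_{\pi'}\le v_*$, and $\pi'$ is admissible.

If $v_{\pi'}=v$, then (4) for $\pi'$ reads $\max_ua_v(x,u)=a_v(x,\pi'(x))=0$, so $v$ solves the HJB equation. The same reasoning applies to $v_*$, which has a greedy policy by Assumption 1 and cannot be improved. Assumption 3 now gives $v=v_*$. ∎

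*Proof of (P1) and (P2).* Suppose that $\pi_i\in\Pi_a$, as is true for $i=0$, and follow $\pi_i$ from $x$. The evaluation equation at the state $X_{k\Delta t}$, multiplied by $\gamma^{k\Delta t}$, says that $G_{k\Delta t}(v_i)=G_{(k+1)\Delta t}(v_i)$. This constant sequence starts at $v_i(x)$ and, by (1) and Assumption 2, tends to $v_{\pi_i}(x)$. Thus $v_i=v_{\pi_i}$. Lemma 1 gives $\pi_{i+1}\in\Pi_a$ and $v_{\pi_i}\le v_{\pi_{i+1}}\le v_*$, which completes the induction. ∎

By (P2) and Lemma 1, a run repeats a VF only after reaching $v_*$, where it then stays. So the rule $Tv_i=v_{i+1}$ is consistent under any tie-breaking, and Assumption 1 defines $T$ on the rest of $\mathcal V_a$. In terms of $T:\mathcal V_a\to\mathcal V_a$, Lemma 1 says that
$$v\le Tv,\qquad\text{and}\qquad Tv=v\iff v=v_*.\tag{5}$$

*Proof of (P3).* For $v\in\mathcal V_a$, define the *score* and the *remaining gain* by
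$$\Phi(v)\doteq\int_{\mathcal X}e^{-\|x\|}\arctan v(x)\,dx,\qquad\rho(v)\doteq\lim_{k\to\infty}\Phi(T^kv)-\Phi(v).$$
The score is bounded. Since VFs are continuous, $\Phi(v)<\Phi(w)$ whenever $v\le w$ and $v\ne w$. Hence, by (5), the limit exists, $\rho(v_*)=0$, and $\rho(v)\ge\Phi(Tv)-\Phi(v)>0$ for $v\ne v_*$. Put
$$d(v,v)\doteq0,\qquad d(v,w)\doteq\rho(v)+\rho(w)\quad(v\ne w).$$
This function is symmetric and is positive for $v\ne w$. For distinct $v,w,z$, it satisfies $d(v,z)+d(z,w)=d(v,w)+2\rho(z)$. So $d$ is a metric, and
$$d(v_i,v_*)=\rho(v_i)=\lim_{k\to\infty}\Phi(v_k)-\Phi(v_i)\ \xrightarrow[i\to\infty]{}\ 0.\qquad∎$$

*Proof of (P4).* Dini's theorem states that if a monotone sequence of continuous functions on a compact set converges pointwise to a continuous function, then it converges uniformly. By (P1), (P2) and (a), it gives $d_\Omega(v_i,\hat v_*)\to0$ for every compact $\Omega$. By (b), the sequence $v_{i+1}=Tv_i$ also converges to $T\hat v_*$ on every such $\Omega$. Hence $T\hat v_*=\hat v_*$, and (5) gives $\hat v_*=v_*$. ∎

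This proves Theorem 1.

**Remark.** The metric $d$ has three properties beyond (P3).

1. It depends only on $T$, so the same metric gives $T^iv\to v_*$ for all $v\in\mathcal V_a$.
2. It is complete. If a Cauchy sequence $(w_j)$ is not eventually constant, then $d(w_j,v_*)=\rho(w_j)\le\sup_{l>j}d(w_j,w_l)\to0$.
3. It satisfies $d(Tv,Tw)<d(v,w)$ for $v\ne w$, because $\rho(v)-\rho(Tv)=\Phi(Tv)-\Phi(v)$ is positive unless $v=v_*$.

The metric in [8] also has a uniform contraction constant below $1$. That is not part of Theorem 1, and we do not claim it for $d$.

## 5 An Example: Metric Convergence without Pointwise Convergence

Our metric is built from the iteration itself, as is the one in [8]. One might hope instead for a metric that controls the errors $|v_i(x)-v_*(x)|$. The following problem shows that Assumptions 1–3 do not provide one. Take
$$\mathcal X=\mathbb R,\qquad\mathcal U=[1,2],\qquad\gamma=e^{-1},\qquad f(x,u)=1/u,\qquad R(x,u)=-(u-1)e^x.$$

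By separation of variables, every continuous $\pi:\mathbb R\to[1,2]$ is a policy, and its trajectory from $x$ reaches $y\ge x$ at time $\int_x^y\pi$. Changing variables in (1) gives $v_\pi(x)=-e^xp(x)$, where
$$p(x)=\int_x^\infty\pi(y)\,\big(\pi(y)-1\big)\,e^{-\int_x^y(\pi-1)}\,dy.$$
Without the factor $\pi(y)\le2$, the integral is at most $1$, so $0\le p\le2$. Also, $p$ is $C^1$ by the fundamental theorem of calculus. Thus every policy is admissible and has a $C^1$ VF, and $v_*=0$ is attained by $\pi\equiv1$. The advantage is
$$a_{v_\pi}(x,u)=e^x\Big(1+p-u-\frac{p+p'}{u}\Big)=\frac{e^x}{u}\Big((u-1)(p-u)-p'\Big).\tag{6}$$

By the first form in (6), the unique greedy action is $\sqrt q$, where $q$ is $p+p'$ clipped to $[1,4]$. This is continuous in $x$, so Assumption 1 holds. Assumption 2 holds for the evaluation $v_i=v_{\pi_i}$, since the term in question is then the tail of a convergent integral.

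For Assumption 3, note first that $v_*=0$ solves the HJB equation. Conversely, if $v_\pi$ solves it, the second form in (6) gives
$$p'=\max_{1\le u\le2}(u-1)(p-u)=\tfrac14\big(\max\{p-1,0\}\big)^2.$$
If $p$ exceeded $1$ anywhere, it would grow at least linearly from there on, contrary to $p\le2$. So $p\le1$ and $p'=0$. Now (4) reads $(\pi-1)(p-\pi)=0$. Since $p\le1\le\pi$, this forces $\pi\equiv1$ and $v_\pi=0$.

A constant policy $\pi\equiv c\in(1,2]$ has $p\equiv c$, so its greedy policy is the constant $\sqrt c$. Starting from $\pi_0\equiv2$, Algorithm 1 therefore yields
$$v_i(x)=-2^{1/2^i}e^x\ \longrightarrow\ -e^x\ne0=v_*(x)\qquad\forall x\in\mathcal X.$$
Here (P3) holds, yet $v_i(x)\to v_*(x)$ fails at every state. In the familiar failure of PI with nonpositive rewards [2, Example 3], the iteration stops at a suboptimal policy, which Assumption 3 excludes. In the present example it improves forever. Its limit solves the HJB equation but is the VF of no policy, so condition (a) of (P4) fails.
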